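\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{\textbf{Optimal Accuracy of Linear Averaging in Sparse Switching Directed Networks with Unlabeled Messages}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equal-neighbor consensus over switching directed Erd\H{o}s-R\'enyi graphs ends at a random value, whose variance around the initial average is known in closed form. We study how far this error can be reduced by redesigning the algorithm. We consider $n$ agents, link probability $c/n$ with $c$ fixed, and all linear protocols in which an agent broadcasts $m\le n/\log^3n$ real numbers per round and learns only the sum and the number of the messages that reach it. Agents know their own indices and have unlimited memory, and weights may be signed and time-varying. Let $T_*=n\log n/(m\log(1+c))$. As $n\to\infty$, the optimal worst-case mean square error after $T$ rounds, relative to the empirical variance of the initial values, is $(1+o(1))/(cnT)$ when $\log n\ll T\ll T_*$. When $T\gg T_*$, it is smaller than this by a factor $(\log n)^{(1+o(1))T/T_*}$. The best exponential rate of convergence to the exact average in this class is therefore $(1+o(1))\,m\log(1+c)\log\log n/(n\log n)$.
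\end{abstract}

\section{Introduction}

Linear consensus iterations are a basic tool of distributed estimation, control and optimization. When communication is symmetric, the weights can be chosen to conserve the sum of the states, and the agents converge geometrically to the average of their initial values \cite{Boyd}.

Random directed links remove this conservation law, because a sender does not know how many agents heard it. The agents still agree, but on a random value \cite{FZ,TJ}. Preciado, Tahbaz-Salehi and Jadbabaie \cite{PTJ} computed its variance for the equal-neighbor rule over i.i.d.\ directed Erd\H{o}s-R\'enyi graphs. For link probability $c/n$, the regime of their simulations, it is asymptotic to $(1-e^{-c})/(cn)$ times the empirical variance of the initial values. Upper bounds for more general networks followed in \cite{PTJ2} and in the work of Frasca and Hendrickx \cite{FH}, who also point to a trade-off between speed and accuracy. Related trade-offs arise with decreasing step sizes \cite{KM}.

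These results evaluate given algorithms, and much less is known about the best possible one. Olshevsky and Tsitsiklis \cite{OT} prove a lower bound for smooth memoryless averaging on a line, and ask how much can be gained from memory. Hendrickx and Tsitsiklis \cite{HT} show that deterministic anonymous agents cannot average on arbitrary directed graphs without knowing how many agents hear them. Neither result limits protocols with memory on a random network. There an agent could use what it hears to estimate how heavily its own value has been counted, and then broadcast a correction. Exact averaging over lossy links is known to be possible when receivers can identify senders \cite{HVD}.

In this paper, we give matching lower and upper bounds for linear protocols whose receivers, as in \cite{PTJ}, use only the sum and the number of incoming messages. Let the link probability be $c/n$ with $c$ fixed, let a message consist of $m\le n/\log^3n$ real numbers, and put
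\begin{equation}\label{tau}
T_*=\frac{n\log n}{m\log(1+c)},\qquad \tau=\frac{T}{T_*}.
\end{equation}
We prove that, as $n\to\infty$, the optimal normalized error $\mathcal E(T)$ after $T$ rounds satisfies
\begin{equation}\label{summary}
cnT\,\mathcal E(T)=
\begin{cases}
1+o(1), & \log n\ll T\ll T_*,\\
(\log n)^{-(1+o(1))\tau}, & T\gg T_*.
\end{cases}
\end{equation}
In the first regime, no use of memory, feedback or negative weights improves on repeated sampling, even in the leading constant. In the second, self-correction does work, and we find its optimal exponent. We are not aware of an earlier lower bound for this model that allows memory.

The rates have the following informal explanation. Delivering one real number to all agents occupies a message coordinate for $\log n/\log(1+c)$ rounds. One delivery reduces the squared error in one agent's contribution by a factor of about $\log n$, and there are $n$ agents to serve. The main work is to show that mixing the agents' signals cannot do better. For this we reveal selected variables to an outside observer, an idea borrowed from density restoration in communication complexity \cite{GPW} and from decorrelation by side observations \cite{Mon}. We also use a determinant argument for Gaussian feedback channels due to Cover and Pombra \cite{CP}, in the weighted form of Chen and Yanagi \cite{CY}. The steps we need are proved below.

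Section II defines the class of protocols. Section III proves the lower bound, and Section IV constructs the matching protocols. Section V concludes, and the Appendix contains two moment computations.

\section{Linear Protocols Over Switching Random Graphs}

Fix $c>0$, and let $p=c/n$ and $q=1-p$. In round $k$, agent $i$ hears agent $j$ if $a_{ij}(k)=1$. The variables $a_{ij}(k)$ with $i\ne j$ are independent Bernoulli variables with mean $p$, and $a_{ii}(k)=0$. We call $d_i(k)=\sum_ja_{ij}(k)$ the degree of $i$. Agent $i$ starts with a value $x_i$, and we write
\[
\bar x=\frac1n\sum_ix_i,\qquad V(\x)=\frac1n\sum_i(x_i-\bar x)^2 .
\]
Under the \emph{equal-neighbor rule}, each agent repeatedly replaces its state by the average of that state and the states it hears. The formula of \cite{PTJ} for the variance of the limit $x^*$ can be written as
\[
\var(x^*)=\frac{V(\x)}{1+n(n-1)p/(q-q^n)} .
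\]

In a \emph{linear protocol} with message length $m$ and horizon $T$, agent $i$ broadcasts $y_i(k)\in\mathbb R^m$ in round $k$. It then observes $d_i(k)$ and
\[
r_i(k)=\sum_ja_{ij}(k)\,y_j(k).
\]
The message $y_i(k)$ is a linear function of $x_i,r_i(1),\dots,r_i(k-1)$. The output $\hat x_i$ is a linear function of $x_i,r_i(1),\dots,r_i(T)$. The coefficients are arbitrary real numbers. They may depend on $n,c,T,i,k$, on the degrees observed so far, and on a shared random seed independent of the graphs. We define $\mathcal E(T)$ as the infimum of the numbers $\varepsilon$ for which some linear protocol satisfies
\begin{equation}\label{err}
\E(\hat x_i-\bar x)^2\le\varepsilon V(\x)\qquad\text{for all $i$ and all $\x\in\mathbb R^n$}.
\end{equation}

Throughout, $n\to\infty$ with $c$ fixed, and $m$ and $T$ are arbitrary functions of $n$ with $1\le m\le n/\log^3n$. Inequalities are asserted for sufficiently large $n$, and implied constants depend only on $c$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\avg$ denotes an arithmetic mean.

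\section{Error Analysis for Arbitrary Linear Protocols}

In this section every $o(1)$ is uniform in $m$, $T$ and the protocol. We use the parameters
\[
\lambda=\log\log n,\qquad \delta=1/\lambda,\qquad \Delta=\log^2n,\qquad L=e^{\sqrt{\log n}} .
\]
Note that $L=n^{o(1)}$ grows faster than every power of $\log n$.

Call a round \emph{regular} if all its degrees are at most $\Delta$ and their sum is at most $(1+\delta)cn$. By Chernoff's bound, a round is regular with probability at least $1-n^{-3}$. We condition on the seed and on all degrees, and assume that every round is regular. The coefficients of the protocol are then deterministic. We take $\x$ to be standard Gaussian and independent of the graphs.

\subsection{Reduction to a Gaussian Network}

A \emph{Gaussian network} operates in slots $t=1,\dots,N$, during which agent $i$ collects a vector $Y_i\in\mathbb R^N$. Slot $t$ has a set $\mathcal A_t$ of $n$ or $n-1$ senders, and
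\begin{equation}\label{net}
y_{j,t}=C_{j,t}x_j+B_{j,t}^\top Y_j,\qquad
z_t=\avg_{j\in\mathcal A_t}y_{j,t},\qquad
Y_{i,t}=\sqrt{g_{i,t}}\,z_t+\xi_{i,t}.
\end{equation}
The coefficients and the gains $g_{i,t}\ge0$ are deterministic, and $B_{j,t}$ is supported on the first $t-1$ coordinates. The $\xi_{i,t}$ are independent standard Gaussians, independent of $\x$. We require the power bound
\begin{equation}\label{power}
\avg_{j\in\mathcal A_t}\var(y_{j,t}-z_t)\le1 .
\end{equation}

\begin{lemma}\label{reduce}
There is a Gaussian network in which each agent $i$ has an output, linear in $(x_i,Y_i)$, with the same mean square error as in the protocol, and which has the following properties.
\begin{enumerate}
\item[(a)] $N\le3\lambda mT$, and all gains are at most $2\Delta$.
\item[(b)] There are $T$ groups of at most $m$ \emph{common} slots. In a common slot all agents send and $\sum_ig_{i,t}\le(1+5\delta)cn$. For every unit vector $\theta$ indexed by one group, the signals $\sum_t\theta_ty_{j,t}$ also satisfy the power bound.
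\item[(c)] In every other slot, at most one gain is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one round and omit its index. Let $\bar y$ be the mean of all messages, and $\bar y_{-i}$ the mean of those not sent by $i$. Agent $i$ hears a uniformly random $d_i$-subset of the other agents. Hence $r_i=d_i\bar y_{-i}+\eta_i$, where the $\eta_i$ are independent and centered given $\x$ and the earlier graphs. It follows that $\x$ and the vectors $\eta_i$ of all rounds are mutually uncorrelated. The variance formula for sampling without replacement gives
\[
\cov(\eta_i)=\frac{d_i\,n(n-1-d_i)}{(n-1)(n-2)}\,S_i,\qquad
S_i=\frac1n\sum_{j\ne i}\cov(y_j-\bar y_{-i}),
\]
and the scalar factor is at least $(1-\delta)d_i$. All messages and outputs are fixed linear functions of $\x$ and the $\eta_i$. We may therefore replace the $\eta_i$ by independent Gaussians with the same covariances, without changing any second moment. We simulate the resulting system round by round.

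In a Gaussian network, $(\x,Y)$ is an invertible triangular transform of $(\x,\xi)$. So signals of two different agents coincide almost surely only if both vanish. In particular, the messages have no component in the kernel of $S=\avg_j\cov(y_j-\bar y)$. After a change of coordinates we may assume $S=I$, in dimension at most $m$. Send each coordinate in a common slot with gains $g_i=(1+3\delta)d_i$. This gives (b).

Since $S_i=I-\cov(y_i-\bar y)/(n-1)$, we have $0\preceq S_i\preceq I$ and $\sum_i\tr(I-S_i)\le2m$. For an agent with $d_i>0$, let $v$ run through an orthonormal eigenbasis of $S_i$, and let $\sigma$ be the eigenvalue of $v$. We supply $d_iv^\top\bar y_{-i}$ to this agent with noise variance at most $(1-\delta)d_i\sigma$.

If $\sigma\ge1-\delta$, the agent uses the common slots and the identity $\bar y_{-i}=(n\bar y-y_i)/(n-1)$. The noise variance is $d_i^2n^2/((n-1)^2g_i)\le(1-\delta)^2d_i$.

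If $0<\sigma<1-\delta$, we add a slot in which each $j\ne i$ sends $v^\top y_j/\sqrt{\sigma n/(n-1)}$. Agent $i$ has gain $g_i$ and all other gains are zero. Then (\ref{power}) holds, and the noise variance is $d_i^2\sigma n/((n-1)g_i)\le(1-\delta)d_i\sigma$. By the trace bound, a round needs at most $2\lambda m$ such slots.

If $\sigma=0$, then $v^\top y_j=0$ for all $j\ne i$, and there is nothing to send.

The noises obtained for different pairs $(i,v)$ are independent. Finally, $m$ slots with zero signals and zero gains give every agent independent noise with which to raise each variance to its exact value. A round uses at most $2m+2\lambda m\le3\lambda m$ slots.
\end{proof}

By (\ref{tau}), $N=O(\lambda\tau n\log n)$. We will use repeatedly that $N/\sqrt L$, multiplied by any fixed power of $\log n$, is $o(\tau n)$.

\subsection{An Outside Observer}

The power bound does not bound the coefficients in (\ref{net}), since large terms may cancel. We deal with this by introducing an observer who never transmits, and revealing to it the variables responsible for cancellation.

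Let $s=2\lambda\Delta$. The observer keeps an ordered record $F$ of Gaussian variables, initially empty. After slot $t$ it performs three steps.
\begin{enumerate}
\item[R1.] Record $O_t=\sqrt s\,z_t+\xi_{0,t}$, where $\xi_{0,t}$ is a fresh standard Gaussian.
\item[R2.] As long as possible, record a variable $b^\top Y_i$ with $\var(b^\top Y_i\mid F,\x)<1-\delta$. Here $b$ must be a unit vector, supported on the first $t$ coordinates and orthogonal to the vectors already used for agent $i$.
\item[R3.] As long as the correlation matrix of $\x$ given $F$ has an eigenvalue $\mu>\lambda^2$, with unit eigenvector $v$, record the \emph{probe} $w^\top\x+\zeta$. Here $w_j=v_j/\sqrt{\mu\var(x_j\mid F)}$, and $\zeta$ is a fresh standard Gaussian.
\end{enumerate}
Conditional covariances of Gaussians are deterministic, so all these choices are deterministic. Step R2 stops because the dimension is finite. Given $\x$, probes are independent noise, so they do not affect its stopping condition.

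For a probe, $\var(w^\top\x\mid F)=1$. Recording it halves $\det\cov(\x\mid F)$ and multiplies $\var(x_j\mid F)$ by $1-\mu v_j^2/2$. The product of these variances is thus multiplied by at most $e^{-\lambda^2/2}<1/2$. By Hadamard's inequality the product is at least the determinant, which is positive. Hence R3 also stops.

Let $F_t$ be the record after slot $t$, and let $e_j(t)=\var(x_j\mid F_t)$. Let $\Pi_j(t)$ be the orthogonal projector onto the span of the vectors used for agent $j$ up to that time. Write $e_j=e_j(N)$, $\Pi_j=\Pi_j(N)$ and
\[
\Lambda=-\log\det\cov(\x\mid F_N).
\]
Let $N_2$ and $N_3$ be the total numbers of entries recorded in R2 and R3. The preceding argument shows that
\begin{equation}\label{probes}
\frac{\lambda^2N_3}{2}\le\sum_j\log\frac1{e_j}\le\Lambda .
\end{equation}
With $G_j=\diag(\sqrt{g_{j,t}})_{t\le N}$, we also have
\begin{equation}\label{diff}
Y_j-G_jO/\sqrt s=\xi_j-G_j\xi_0/\sqrt s,\qquad G_j^2/s\preceq\delta I .
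\end{equation}

\begin{lemma}\label{coef}
Let $0\le t\le N$, and let $j$ range over a set of at least $n-1$ agents. Let $y_j=C_jx_j+B_j^\top Y_j$, with $B_j$ supported on the first $t$ coordinates. Put $z=\avg_jy_j$ and $b_j=(I-\Pi_j(t))B_j$. If $\avg_j\var(y_j-z)\le1$, then
\[
\avg_j\big[C_j^2e_j(t)+|b_j|^2\big]\le1+o(1),\qquad
\var\big(\avg_jC_jx_j\mid F_t\big)\le\frac{2\lambda^2}{n},\qquad
\var(z\mid F_t)=o(1).
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|^2=\var(\cdot\mid F_t)$ and $Q=\avg_j[C_j^2e_j(t)+|b_j|^2]$. Up to recorded variables, $y_j$ equals $C_jx_j+b_j^\top Y_j$. By R2 and (\ref{diff}),
\[
(1-\delta)|b_j|^2\le\var(b_j^\top Y_j\mid F_t,\x)\le\|b_j^\top Y_j\|^2\le(1+\delta)|b_j|^2 .
\]
So, given $F_t$, the squared correlation of $b_j^\top Y_j$ with $x_j$ is at most $2\delta$. Therefore $\avg_j\|y_j\|^2\ge(1-o(1))Q$. By R3 and (\ref{diff}), respectively,
\[
\big\|\avg_jC_jx_j\big\|^2\le\frac{\lambda^2Q}{n-1},\qquad
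\big\|\avg_jb_j^\top Y_j\big\|^2\le\Big(\frac1{n-1}+\delta\Big)Q .
\]
Thus $\|z\|^2\le o(1)Q$, and
\[
1\ge\avg_j\|y_j-z\|^2=\avg_j\|y_j\|^2-\|z\|^2\ge(1-o(1))Q .
\]
All three claims follow.
\end{proof}

\begin{lemma}\label{few}
$N_2\le2\lambda N\log n$.
\end{lemma}

\begin{proof}
Given $\x$, the vector $(Y,O)$ is a unit triangular transform of the noises, so its covariance has determinant one. For each agent, complete the vectors used in R2 to an orthonormal basis. Factor the determinant by conditioning first on the entries of R1 and R2, in their recorded order.

The entry $O_t$ contributes $1+s\var(z_t\mid F_{t-1},\x)\le1+s$, by Lemma \ref{coef}. Each entry of R2 contributes at most $1-\delta$. The variables $\xi_j-G_j\xi_0/\sqrt s$ have joint covariance $I+UU^\top$, where $U$ has $N$ columns and $U^\top U=\sum_jG_j^2/s\preceq nI$. By (\ref{diff}), the conditional covariance of the unrecorded coordinates is dominated by a compression of this matrix. Its determinant is therefore at most $(1+n)^N$. Hence
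\[
1\le(1+s)^N(1-\delta)^{N_2}(1+n)^N\le n^{2N}e^{-\delta N_2}. \qedhere
\]
\end{proof}

\subsection{Information Available to the Observer}

The initial values enter (\ref{net}) only through the inputs $a_t=\avg_{j\in\mathcal A_t}C_{j,t}x_j$. Write $a=\bar C\x$. The vector of entries recorded in R1 and R2 has the form $Ma+R\xi$, where $\xi$ now includes $\xi_0$. The matrix $M$ is defined on all of $\mathbb R^N$ by solving (\ref{net}) with an arbitrary input vector in place of $a$. The matrix $R$ has full row rank, since $\cov(Y,O\mid\x)$ is nonsingular. The Fisher information about the input is $J=M^\top(RR^\top)^{-1}M$, and
\begin{equation}\label{fisher}
v^\top Jv=\min\{|\xi|^2:Mv+R\xi=0\}.
\end{equation}
The next lemma is the central estimate. Although the protocol uses $mT$ message coordinates, only about $\tau n=mT\log(1+c)/\log n$ input directions reach the observer efficiently.

\begin{lemma}\label{rank}
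We have $J\preceq2cnI$. At most $N_0=(1+o(1))\tau n$ eigenvalues of $J$ exceed $n/L$.
\end{lemma}

\begin{proof}
We exhibit deterministic solutions of the network equations that produce a zero record, and apply (\ref{fisher}). For an input $v$, the noises $\xi_j=-G_jv$ and $\xi_0=-\sqrt s\,v$ give $z=v$, $Y=0$ and $O=0$. Their squared norm is at most $2cn|v|^2$, which proves the first claim.

For the second, take $h\in\mathbb R^N$ and set
\[
z=h,\qquad \xi_0=-\sqrt s\,h,\qquad \xi_j=-\Pi_jG_jh,\qquad Y_j=(I-\Pi_j)G_jh .
\]
The record is again zero. Put $b_{j,t}=(I-\Pi_j(t-1))B_{j,t}$. Since $(I-\Pi_j)B_{j,t}=(I-\Pi_j)b_{j,t}$, the input producing this solution is $v=Hh+Eh$, where
\[
(Hh)_t=h_t-\avg_{j\in\mathcal A_t}b_{j,t}^\top G_jh,\qquad
(Eh)_t=\avg_{j\in\mathcal A_t}b_{j,t}^\top\Pi_jG_jh .
\]
Consequently
\begin{equation}\label{cost}
v^\top Jv\le s|h|^2+h^\top Wh,\qquad W=\sum_jG_j\Pi_jG_j .
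\end{equation}
Lemma \ref{coef} gives $\avg_{j\in\mathcal A_t}|b_{j,t}|^2\le1+o(1)$. We use this to estimate $H$, and then $W$ and $E$.

The matrix $H$ is unit lower triangular. Let $\gamma_t=(1+6\delta)c$ for common slots and $\gamma_t=\delta^2$ for the others. Then $\avg_{j\in\mathcal A_t}g_{j,u}\le\gamma_u$ for all $t$ and $u$. By Cauchy-Schwarz,
\[
H_{tu}^2\le\gamma_u\avg_{j\in\mathcal A_t}(b_{j,t})_u^2\qquad(u<t).
\]
Put $\Gamma=\diag(\sqrt{\gamma_t})$. The matrix $\tilde H=\Gamma H\Gamma^{-1}$ has determinant one, and its row $t$ has squared norm at most $1+(1+o(1))\gamma_t$. By Hadamard's inequality, its singular values $\sigma_l$ satisfy
\begin{align*}
\sum_l\log\Big(1+\frac{\delta^2}{\sigma_l^2}\Big)
&=\log\det(\tilde H\tilde H^\top+\delta^2I)\\
&\le(1+o(1))\,mT\log(1+c)+3\delta^2N=(1+o(1))\,\tau n\log n .
\end{align*}
Each $\sigma_l<L^2/\sqrt n$ contributes at least $(1-o(1))\log n$ to the left side, so there are at most $(1+o(1))\tau n$ such values. The condition number of $\Gamma$ is $O(\lambda)$. Hence $|Hh|\ge3L|h|/\sqrt n$ on a subspace of codimension at most $(1+o(1))\tau n$.

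Next, $\tr W\le2\Delta N_2$. So $h^\top Wh\le L|h|^2$ on a subspace $\mathcal U$ of codimension at most $2\Delta N_2/L$, which is $o(\tau n)$ by Lemma \ref{few}. For $h\in\mathcal U$, Cauchy-Schwarz gives
\[
(Eh)_t^2\le(1+o(1))\frac{h^\top Wh}{n-1}\le\frac{2L}{n}|h|^2 .
\]
The restriction of $E$ to $\mathcal U$ thus has squared Frobenius norm at most $2LN/n$. After removing at most $2N/L=o(\tau n)$ further dimensions, we have $|Eh|\le L|h|/\sqrt n$.

On the intersection of these subspaces, $|v|\ge2L|h|/\sqrt n$. The map $h\mapsto v$ is injective there, and (\ref{cost}) gives $v^\top Jv\le2L|h|^2\le(n/L)|v|^2$. The min-max theorem completes the proof.
\end{proof}

We now show that each of these directions contributes, on average, at most about $\log\log n$ to $\Lambda$.

\begin{lemma}\label{info}
$\Lambda\le(1+o(1))\lambda\tau n$.
\end{lemma}

\begin{proof}
Append the signals $w^\top\x$ of the probes to the input vector $a$. Whiten the noise of the entire record by a lower triangular transformation. This gives an equivalent record
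\[
f=Ka+\nu,\qquad K^\top K=J\oplus I_{N_3},
\]
where $\nu$ is standard Gaussian and independent of $\x$. By Sylvester's determinant identity, $\det\cov(f)=e^\Lambda$.

Obtain $u$ from $a$ by subtracting from each input its conditional mean given the preceding record. For $a_t$ this record is $F_{t-1}$, and for a probe it consists of the entries before that probe. The corresponding column of $K$ vanishes on those entries. Hence entry $l$ of $K(a-u)$ is a linear function of $f_1,\dots,f_{l-1}$, and so
\[
\det\cov(\nu+Ku)=\det\cov(f)=e^\Lambda .
\]
Likewise, entry $l$ of $Ku$ is a linear function of $\x,\nu_1,\dots,\nu_{l-1}$. Conditioning on $\x$ therefore shows that $\det\cov(\nu-\lambda Ku)\ge1$. Following \cite{CP,CY}, we use the identity
\[
\frac{\lambda}{1+\lambda}\cov(\nu+Ku)+\frac1{1+\lambda}\cov(\nu-\lambda Ku)=I+\lambda K\cov(u)K^\top .
\]
By concavity of $\log\det$,
\[
\frac{\lambda\Lambda}{1+\lambda}\le\log\det\big(I+\lambda(K^\top K)^{1/2}\cov(u)(K^\top K)^{1/2}\big).
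\]

Each probe coordinate of $u$ has variance one. By Lemma \ref{coef}, the other coordinates have total variance at most $2\lambda^2N/n$. Apply Hadamard's inequality in the basis formed by the eigenvectors of $J$ and the probe coordinates. By Lemma \ref{rank}, using Jensen's inequality for the large eigenvalues and $\log(1+y)\le y$ for the others,
\[
\frac{\lambda\Lambda}{1+\lambda}\le N_3\log(1+\lambda)+N_0\log\Big(1+\frac{4c\lambda^3N}{N_0}\Big)+\frac{2\lambda^3N}{L}.
\]
Here we used that $y\log(1+A/y)$ increases with $y$ for $A>0$. The first term is $o(1)\Lambda$ by (\ref{probes}). The second is at most $(1+o(1))\lambda\tau n$, because $N/N_0=O(\lambda\log n)$. The third is $o(\tau n)$.
\end{proof}

\begin{lemma}\label{resid}
For every agent $i$,
\[
\avg_{j\ne i}e_j\ge\max\big\{1-(1+o(1))\tau,\ (\log n)^{-(1+o(1))\tau}\big\}.
\]
\end{lemma}

\begin{proof}
By (\ref{probes}) and the inequality of arithmetic and geometric means, $\avg_{j\ne i}e_j\ge e^{-\Lambda/(n-1)}$. Lemma \ref{info} then gives the second bound.

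For the first, let $\mathcal K=\{j:e_j\ge L^{-1/2}\}$. By (\ref{probes}) and Lemma \ref{info}, both $n-|\mathcal K|\le2\Lambda/\log L$ and $N_3$ are $o(\tau n)$. The precision matrix of $\x$ given $F_N$ is
\[
I+\bar C^\top J\bar C+\sum_{\text{probes}}ww^\top .
\]
Its principal submatrix $P_{\mathcal K}$ is the precision matrix of $\x_{\mathcal K}$ given $F_N$ and the other initial values. Thus $\sum_je_j\ge\tr P_{\mathcal K}^{-1}$.

Since $e_j\le e_j(t)$, Lemma \ref{coef} shows that the columns of $\bar C$ indexed by $\mathcal K$ have total squared norm at most $2N\sqrt L/n$. Splitting the spectrum of $J$ at $n/L$, we obtain $P_{\mathcal K}=I+P_1+P_2$. Here $P_1,P_2\succeq0$, the rank of $P_1$ is at most $N_0+N_3$, and $\tr P_2\le2N/\sqrt L=o(\tau n)$. For a unit vector $v\in\ker P_1$,
\[
v^\top P_{\mathcal K}^{-1}v\ge\frac{1}{v^\top P_{\mathcal K}v}\ge1-v^\top P_2v .
\]
Summing over an orthonormal basis of $\ker P_1$ gives $\sum_je_j\ge n-(1+o(1))\tau n$. It remains to subtract $e_i\le1$.
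\end{proof}

\subsection{Mean Square Error of the Output}

The uncertainty left to the observer now translates into an error at every agent.

\begin{theorem}\label{lower}
Fix $c>0$ and let $p=c/n$. Uniformly over $1\le m\le n/\log^3n$ and $T\ge1$, the optimal error of the linear protocols of Section II satisfies
\[
\mathcal E(T)\ge\frac{1-o(1)}{n(1+cT)}\,\max\big\{1-(1+o(1))\tau,\ (\log n)^{-(1+o(1))\tau}\big\}.
\]
\end{theorem}

\begin{proof}
Reading off the joint density of $(\x,Y)$ from (\ref{net}), the precision matrix of $\x$ given all the $Y_j$ is
\[
P=I+\bar C^\top\Big(\sum_jG_j^2\Big)\bar C .
\]
Fix an agent $i$. Let $v_i=0$, let $v_j=e_j$ for $j\ne i$, and put $\Sigma=\sum_jv_j$. The output $\hat x_i$ is a function of $(x_i,Y)$, so Cauchy-Schwarz gives
\[
\E(\hat x_i-\bar x)^2\ge\var(\bar x\mid x_i,Y)\ge\frac{\Sigma^2}{n^2\,v^\top Pv}.
\]
We have $|v|^2\le\Sigma$. By Lemma \ref{coef} at time $N$,
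\[
(\bar Cv)_t^2\le\Big(\avg_{j\in\mathcal A_t}C_{j,t}^2e_j\Big)\Big(\avg_{j\in\mathcal A_t}v_j\Big)\le(1+o(1))\frac{\Sigma}{n}.
\]
By Lemma \ref{reduce}(b), the same estimate applies to every unit combination of the slots in one group. It therefore bounds the \emph{sum} of $(\bar Cv)_t^2$ over that group. Hence
\[
v^\top Pv\le\Sigma\Big[1+(1+o(1))cT+\frac{4\Delta N}{n}\Big]\le(1+o(1))(1+cT)\Sigma ,
\]
where $\Delta N/n\le3\lambda T/\log n$ because $m\le n/\log^3n$. The conditional error is thus at least $(1-o(1))\Sigma/(n^2(1+cT))$, and Lemma \ref{resid} bounds $\Sigma$ from below.

This holds for every seed and every regular degree sequence. All rounds are regular with probability at least $e^{-2T/n^3}=e^{-o(\tau)}$, a factor absorbed in the stated bound. Finally, $\E V(\x)\le1$, so (\ref{err}) implies that the error for Gaussian $\x$ is at most $\varepsilon$.
\end{proof}

Since the proof conditions on all degrees, the bound remains valid if every agent knows all of them in advance. It also extends to some nonlinear protocols by linearization, as in \cite{OT}. Consider a deterministic protocol whose messages and outputs, for given degrees, are differentiable functions of $x_i$ and the individual received messages. Suppose that these functions are symmetric in the messages of each round and vanish at zero. Their derivatives at zero form a linear protocol. There are finitely many graph sequences, so (\ref{err}) passes to that protocol.

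\section{Matching Protocols}

\subsection{Repeated Sampling}

In a \emph{$b$-step}, every agent broadcasts its current state for $b$ rounds. It then takes the average of that state and all values it heard, counted with multiplicity. A $1$-step is the equal-neighbor rule. Let
\[
\beta_b=\frac{1-q^{b(n-1)+1}}{p\,(b(n-1)+1)}+\frac1{(n-1)^2}.
\]
The following estimates are proved in the Appendix.

\begin{lemma}\label{step}
If a $b$-step takes $\x$ to $\x'$, then $\E\bar x'=\bar x$ and
\[
\E(\bar x'-\bar x)^2\le\frac{\beta_b}{n}V(\x),\qquad
\E V(\x')\le\beta_bV(\x),\qquad
\E(x_j'-\bar x')^2\le\beta_b\big[(x_j-\bar x)^2+3V(\x)\big].
\]
\end{lemma}

For $b\le n^{3/2}$ we have $\beta_b\le(1+o(1))/(cb)$. Also $\beta_1\to(1-e^{-c})/c$, so $\beta_1\le\beta$ for a constant $\beta<1$. Iterating the lemma gives two facts about $k$ equal-neighbor rounds:
\begin{enumerate}
\item[(i)] The mean moves by a centered amount with variance $O(V(\x)/n)$.
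\item[(ii)] The quantity $V(\x)+(x_j-\bar x)^2$ is multiplied, in expectation, by at most $(1+3k)\beta^k$.
\end{enumerate}

\begin{lemma}\label{sample}
If $T/\log n\to\infty$ and $T\le n^{3/2}$, a linear protocol with $m=1$ satisfies (\ref{err}) with $\varepsilon=(1+o(1))/(cnT)$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt{T\log n}\rceil$. Run a $(T-2b)$-step, a $b$-step, and $b$ equal-neighbor rounds. The mean of the states is a martingale. Its total displacement has mean square at most
\[
\beta_{T-2b}\big(1+O(\beta_b)\big)\frac{V(\x)}{n}\le(1+o(1))\frac{V(\x)}{cnT}.
\]
The mean square distance of any final state from the final mean is at most $n\beta^bV(\x)$. This is negligible because $b/\log n\to\infty$.
\end{proof}

\subsection{Self-Correction}

To go further, each agent in turn broadcasts the discrepancy between its initial value and the network's current copy of that value. This resembles the successive refinement scheme of Schalkwijk and Kailath \cite{SK}, with the network itself as the feedback link. From now on, let
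\[
c'=p(n-1),\qquad b=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad D=\Big\lceil\frac{\log n}{\log(1+c')}\Big\rceil .
\]
A leader $j$ sends a \emph{pulse} of height $u$ as follows. For $b$ rounds it broadcasts $u$ while all others broadcast zero. Each agent multiplies the total it received by $n/(bc')$. Then, for $D$ rounds, each agent broadcasts its current value, adds what it receives to that value, and divides by $1+c'$. Finally, the leader resets its own value to zero. Agent $i$ ends with $uZ_i$, where $Z$ depends only on the graphs of these $b+D$ rounds. The Appendix also proves the next lemma.

\begin{lemma}\label{pulse}
We have $Z_j=0$, $\E(\bar Z-1)^2=O(1/b)$ and $\E\avg_iZ_i^2=O(1)$.
\end{lemma}

\begin{theorem}\label{upper}
Fix $c>0$ and let $p=c/n$. There is a constant $\kappa=\kappa(c)$ such that, if $1\le m\le n/\log^3n$ and $T/\log n\to\infty$, then
\[
\mathcal E(T)\le\frac{1+o(1)}{cnT}\,\min\big\{1,\ (\log n)^{\kappa-(1-o(1))\tau}\big\}.
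\]
\end{theorem}

\begin{proof}
For a leader $j$, the agents maintain a state vector $w$, initially equal to $\x$. In one \emph{cycle}, the leader sends a pulse of height $u=x_j-w_j$, the agents replace $w$ by $w+uZ$, and they run $b$ equal-neighbor rounds on $w$. Put
\[
\alpha=\bar w-x_j,\qquad \theta=w_j-\bar w,\qquad \Omega=V(w)+\theta^2,\qquad \Psi=\alpha^2+b\,\Omega .
\]
Then $u=-(\alpha+\theta)$, and after the pulse
\[
\alpha'=-\theta+u(\bar Z-1),\qquad \theta'=\theta-u\bar Z,\qquad V(w')\le2V(w)+2u^2\avg_iZ_i^2 .
\]
Given the state before the cycle, Lemma \ref{pulse} yields
\[
\E\alpha'^2\le2\Omega+O(1/b)(\alpha^2+\Omega),\qquad \E\Omega'=O(\alpha^2+\Omega).
\]
By (i) and (ii), the remaining $b$ rounds add $O(\E\Omega'/n)$ to the first quantity and multiply the second by at most $b^{-2}$. A cycle therefore multiplies $\E\Psi$ by at most $\kappa_0/b$, for a constant $\kappa_0$.

Run $\ell$ cycles for every leader, serving $m$ leaders at a time on separate message coordinates. Write $w^{(j)},\alpha_j,\theta_j,\Omega_j,\Psi_j$ for the quantities belonging to leader $j$. Initially $\avg_j\Psi_j\le3bV(\x)$. Let $\epsilon=3b(\kappa_0/b)^\ell$. After the cycles and $O(\log n)$ additional equal-neighbor rounds per leader,
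\[
\avg_j\E\alpha_j^2\le\epsilon V(\x),\qquad \avg_j\E\Omega_j\le n^{-3}\epsilon V(\x).
\]
Agent $i$ now forms
\[
\tilde x_i=x_i-w_i^{(i)}+\avg_jw_i^{(j)} .
\]
The mean of $\tilde\x$ is $\bar x-\avg_j\theta_j$, so its mean square distance from $\bar x$ is at most $n^{-3}\epsilon V(\x)$. Since $\sqrt V$ is a seminorm,
\[
\E V(\tilde\x)\le2\avg_j\E(\alpha_j+\theta_j)^2+2\avg_j\E V(w^{(j)})=O(\epsilon V(\x)).
\]
No independence between leaders is used here. Apply Lemma \ref{sample} to $\tilde\x$ with horizon $\lceil T_*\rceil$. The resulting protocol satisfies (\ref{err}) with
\[
\varepsilon=O\Big(\frac{\epsilon}{nT_*}\Big)=O\Big(\frac{\epsilon\tau}{nT}\Big).
\]
Its number of rounds is
\[
\lceil n/m\rceil\big(\ell(D+2b)+O(\log n)\big)+\lceil T_*\rceil=\big((1+o(1))\ell+O(1)\big)T_* .
\]
When $\tau$ exceeds a constant, we can thus take $\ell\ge(1-o(1))\tau-O(1)$. Since $\kappa_0/b=(\log n)^{-1+o(1)}$ and $\tau\le e^\tau=(\log n)^{o(\tau)}$, this gives the second term of the minimum.

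For smaller $\tau$, that term follows from Lemma \ref{sample} once $\kappa$ is large enough. The same lemma gives the first term for $T\le n^{3/2}$. For $T>n^{3/2}$ we have $\tau\to\infty$, and the second term is the smaller one.
\end{proof}

Theorems \ref{lower} and \ref{upper} together prove (\ref{summary}). They allow $T$ to grow arbitrarily fast with $n$. Hence, as $T\to\infty$ with $n$ fixed, the lower and upper limits of $-T^{-1}\log\mathcal E(T)$ are both
\[
(1+o(1))\,\frac{m\log(1+c)\,\log\log n}{n\log n},
\]
where $o(1)$ refers to $n\to\infty$.

As an illustration, take scalar messages. The equal-neighbor rule stops at a normalized error of order $1/n$. The best linear protocol needs $(1+o(1))\,n/c$ rounds to reach $n^{-2}$, and $(1+o(1))\,n\log^2n/(\log(1+c)\log\log n)$ rounds to reach $n^{-3}$.

\section{Conclusions and Future Work}

We have studied how accurately linear protocols with unlabeled messages can average over switching directed Erd\H{o}s-R\'enyi graphs of fixed expected degree. For $m\le n/\log^3n$, repeated sampling is asymptotically optimal when $\log n\ll T\ll T_*$. It stays optimal within a constant factor up to any fixed fraction of $T_*$ less than one. For $T\gg T_*$, correcting one agent at a time on each message coordinate attains the optimal exponent.

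For bounded $\tau\ge1$ our bounds differ by at most a power of $\log n$, and we have not located the exact constant at which self-correction begins to pay. Growing expected degrees are not treated here. The absence of labels matters as well. If agents receive messages separately and can identify the senders, each can wait to hear every $x_j$ directly, using its own value in place of those still missing. This gives normalized error at most $nq^T$, whose rate exceeds our optimum for $m=1$ by a factor of order $\log n/\log\log n$. Whether the $1/(cnT)$ law persists for labeled linear protocols when $T\ll n/m$ is left open.

\appendix[Moment Computations]

\emph{Proof of Lemma \ref{step}.} The step commutes with translations, so assume $\bar x=0$, and write $V=V(\x)$. Agent $i$ hears a number $M$ of values that is binomial with parameters $b(n-1)$ and $p$. Summing the binomial series gives $\beta_b=\E[1/(1+M)]+(n-1)^{-2}$.

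Given the agent's degrees, each value heard has mean $-x_i/(n-1)$ and variance $\sigma_i^2\le(nV-x_i^2)/(n-1)$. Distinct draws have nonpositive correlation. Therefore
\[
\E x_i'^2\le\E\,\frac{\big(1-\frac{M}{n-1}\big)^2x_i^2+M\sigma_i^2}{(1+M)^2}.
\]
Now $(1-\frac M{n-1})^2\le1+\frac{M^2}{(n-1)^2}$, $\avg_i\sigma_i^2\le V$ and $\sigma_i^2\le2V$. It follows that
\[
\E V(\x')\le\avg_i\E x_i'^2\le\beta_bV,\qquad \E x_j'^2\le\beta_b(x_j^2+2V).
\]
The mean $\E x_i'$ is the same multiple of $x_i$ for every $i$, so $\E\bar x'=0$. The $x_i'$ are independent, so $\E\bar x'^2\le\beta_bV/n$ and $\E[x_j'\bar x']=\var(x_j')/n\ge0$. Thus $\E(x_j'-\bar x')^2\le\E x_j'^2+\E\bar x'^2$, which gives the last claim. \qed

\medskip
\emph{Proof of Lemma \ref{pulse}.} Take $u=1$. Let $\mu_k=\E\avg_iZ_i^2$ and $\phi_k=\E\bar Z^2$ after $k$ of the last $D$ rounds. At $k=0$, the $Z_i$ with $i\ne j$ are independent binomial variables with parameters $b$ and $p$, multiplied by $n/(bc')$. Hence
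\[
\E\bar Z=1,\qquad \phi_0\le1+\frac1{bc'},\qquad \mu_0=O(n/b).
\]
In each later round, the new values are independent given $Z$, with
\[
\E[Z_i'\mid Z]=\frac{qZ_i+c\bar Z}{1+c'},\qquad
\var(Z_i'\mid Z)=\frac{pq}{(1+c')^2}\sum_{l\ne i}Z_l^2 .
\]
Since $q+c=1+c'$, the mean $\bar Z$ is a martingale, and
\[
\mu_{k+1}=\frac{q(q+c')\mu_k+(2qc+c^2)\phi_k}{(1+c')^2}\le\frac{\mu_k}{1+c'}+\phi_k,\qquad
\phi_{k+1}\le\phi_k+\frac{\mu_k}{n}.
\]
Suppose that $\phi_l\le2$ for all $l<k$, where $k\le D$. Then $\mu_l\le(1+c')^{-l}\mu_0+O(1)$ for all $l\le k$, and so
\[
\phi_k-1=O\Big(\frac1b+\frac{\mu_0}{n}+\frac Dn\Big)=O(1/b).
\]
By induction these bounds hold up to $k=D$. Thus $\mu_D=O(1)$ and $\E(\bar Z-1)^2=O(1/b)$. Resetting $Z_j$ does not increase $\avg_iZ_i^2$. It changes $\bar Z$ by $Z_j/n$, whose mean square is at most $\mu_D/n=O(1/b)$. \qed

\end{document}
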